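# Tight Lower Bounds for $k$-Sparse Parity Problems with Sign Gradients at Every Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Kou, Chen, Gu and Kakade (2024) showed that sign SGD on a narrow two-layer network learns $k$-sparse parity on the $d$-dimensional hypercube from $\tilde O(d^{k-1})$ examples, and compared this rate with the statistical query (SQ) lower bound. That bound does not cover the exact signs of a minibatch gradient. We determine how much these signs reveal. For fixed $k\ge3$, polylogarithmic width and precision, and batch size $4\le B\le d^{k-1}$, the optimal sample complexity of learning from sign gradients is
$$\tilde\Theta\big(\min\{B^{k-1},\ B^{k/2+1},\ d^{k-1}\}\big).$$
The lower bound is information-theoretic. It adds no noise and allows any initialization, update rule and final predictor. The rate $d^{k-1}$ is therefore optimal above a critical batch size, which is $d$ for $k=3$ and $d^{2-6/(k+2)}$ for $k\ge4$. Below it, the signs reveal the parity polynomially sooner than the SQ bound predicts. The exponent $k/2+1$ comes from ties, which leak one parity equation about the whole batch.

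## 1 Introduction

In the $k$-sparse parity problem, the label of $x\in\{\pm1\}^d$ is the product of $k$ unknown coordinates. Only $O(k\log d)$ examples are needed to identify these coordinates. In contrast, an SQ algorithm with tolerance $\tau$ needs $\Omega(\tau^2d^k)$ queries (Kearns, 1998; Blum et al., 1994). This gap makes the problem a standard test of gradient-based feature learning (Barak et al., 2022).

Kou et al. (2024) trained a network with activation $z^k$ and width $2^{\Theta(k)}$ by sign SGD with a dead zone. They used batches of size $\tilde O(d^{k-1})$ and $O(k\log d)$ iterations. Counting $d$ scalar queries per example, they observed that the total matches the SQ bound, and asked whether fewer queries could suffice.

The SQ bound constrains runs in which sampling noise changes no sign, as in their analysis. It does not constrain other runs. Exact signs are not adversarial answers, and all $d$ of them come from the same batch. At batch size one they spell out the example. Large batches do not obviously help, since exact gradients can simulate any sample-based learner at any batch size (Abbe et al., 2021). This leaves the following question:

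> *How many examples are needed to learn sparse parity from the exact signs of minibatch gradients?*

We answer it for narrow networks, up to logarithmic factors.

### 1.1 Our Contributions

Define
$$n^*(B)=\min\{B^{k-1},\,B^{k/2+1},\,d^{k-1}\}.$$

**Theorem 1.1 (Informal).** *Fix $k\ge3$ and let $4\le B\le d^{k-1}$. A learner that sees the forward pass and the gradient signs of a narrow network needs $\tilde\Omega(n^*(B))$ examples to predict better than chance by a constant. Two neurons with activation $z^k$ suffice to recover the parity from $\tilde O(n^*(B))$ examples.*

Let $B_c$ be the smallest batch size with $n^*(B)=d^{k-1}$. For $B\ge B_c$, no initialization, schedule or use of the signs improves the exponent of Kou et al. Since $B_c<d^2$ for every $k$, this covers batches far smaller than theirs. For $B$ polynomially below $B_c$, their gradient oracle does allow polynomially fewer queries, and Theorem 1.1 gives the exact saving. The learners achieving it decode by exhaustive search, so the saving is in examples and queries, not running time.

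**Notation.** Throughout, $k\ge3$ is fixed, $d$ is large, and constants may depend on $k$. We write $\ell=\lceil\log^2d\rceil$ and $\chi_A(x)=\prod_{j\in A}x_j$. A batch is a $B\times d$ matrix, so rows are examples and columns are coordinates. We write $\mathrm{TV}$ for total variation distance and $H^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$ for squared Hellinger distance. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log d$.

## 2 Related Work

**Lower bounds for gradient methods.** Most lower bounds for parities add noise to the gradient (Abbe and Sandon, 2020; Abbe and Boix-Adserà, 2022; Cornacchia et al., 2026) or round it adversarially (Abbe et al., 2021). Barzilai and Shamir (2026) treat unperturbed single-example SGD with random initialization and small steps, with applications to Gaussian multi-index models. We know of no earlier lower bound for parity from exact minibatch signs. Table 1 compares the settings.

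**Limited communication.** Learners that extract few bits from each example can be simulated by statistical queries (Steinhardt et al., 2016), and Feldman and Ghazi (2017) study queries on tuples of examples. A sign gradient has at least $d$ bits, enough to encode an example, so counting bits does not give our bound.

**Upper bounds.** One of our three learners uses sparse neurons that cover all $(k-1)$-sets, an idea from Edelman et al. (2023) and Singh et al. (2026). Another uses the fact that a product of parity examples is a parity example, as in Blum et al. (2003).

| Work | Gradient | Initialization | Conclusion |
|---|---|---|---|
| Abbe et al. (2021) | adversarially rounded | any | SQ simulation at coarse precision |
| Barzilai and Shamir (2026) | exact, $B=1$, plain SGD | i.i.d. | algorithm-specific lower bounds |
| Kou et al. (2024) | signs, $B=\tilde\Theta(d^{k-1})$ | uniform Boolean | $\tilde O(d^{k-1})$ examples |
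| **This work** | signs, $4\le B\le d^{k-1}$ | any | $\tilde\Theta(n^*(B))$ examples |

*Table 1: Comparison with the closest results.*

## 3 Problem Setup

**Definition 3.1 ($k$-parity).** For $A\subseteq[d]$ with $|A|=k$, the distribution $\mathcal D_A$ draws $x$ uniformly from $\{\pm1\}^d$ and sets $y=\chi_A(x)$. Under the null distribution $\mathcal D_0$, the pair $(x,y)$ is uniform. Thus $\mathcal D_A$ has density $1+y\chi_A(x)$ with respect to $\mathcal D_0$.

**Networks.** Consider any network that depends on $x$ through $Wx$, where $W$ has rows $w_1,\dots,w_m$. Its gradient with respect to $w_r$ on one example has the form $c_r(Wx,y)\,x$. We call $c_r$ the *signal* of neuron $r$. Kou et al. use
$$f(x)=\sum_{r=1}^m a_r\langle w_r,x\rangle^k \tag{1}$$
with the correlation loss $1-yf(x)$, so $c_r=-ka_ry\langle w_r,x\rangle^{k-1}$. Their update uses the *dead-zone sign* $\operatorname{sign}(u)\mathbf 1\{|u|\ge\rho\}$ of each gradient entry.

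**Definition 3.2 (Sign-gradient learner).** In each of $T$ rounds, the learner chooses a *query*: a matrix $W$, signals $c_1,\dots,c_m$, and finite threshold sets $\Theta_{rj}\subset\mathbb R$. A fresh batch $(x_i,y_i)_{i\le B}$ is drawn. Put
$$c_{ri}=c_r(Wx_i,y_i),\qquad S_{rj}=\sum_{i=1}^Bc_{ri}x_{ij}.$$
The *answer* consists of the forward pass $(Wx_i,y_i)_{i\le B}$ and all values $\operatorname{sign}(S_{rj}-\theta)\in\{-1,0,1\}$ with $\theta\in\Theta_{rj}$. The learner may be adaptive, randomized and computationally unbounded. It outputs a predictor $\hat y:\{\pm1\}^d\to\{\pm1\}$.

**Remark 3.3.** The forward pass determines the loss and all gradients above the first layer, so those layers may be trained arbitrarily. Two thresholds give the dead-zone sign. More thresholds give any optimizer, including Adam, run on low-bit gradients.

## 4 Main Results

We start with the arithmetic constraint responsible for the exponent $k/2+1$.

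**Proposition 4.1.** *Let $u_{ij}=y_ix_{ia}^{k-1}x_{ij}$ and $S_j=\sum_iu_{ij}$. Up to a constant factor, $S_j$ is the gradient of (1) at the neuron $w=e_a$. Under $\mathcal D_A$,*
$$\prod_{j\in A}(-1)^{(B-S_j)/2}=\Big(\prod_{i=1}^By_i\Big)^{k+1}.$$

*Proof.* Exactly $(B-S_j)/2$ of the $u_{ij}$ equal $-1$, so the left side is $\prod_i\prod_{j\in A}u_{ij}$. Since $k(k-1)$ is even, $\prod_{j\in A}u_{ij}=y_i^{k+1}$. ∎

A dead zone can detect that $S_j$ equals a given small integer. For a typical $k$-set this happens on all its coordinates with probability about $B^{-k/2}$, and the identity can then be tested. Our lower bound shows that no larger leak is hidden in the signs. It uses the following condition.

**Condition 4.2.** There is an integer $L\ge\ell$ such that every query satisfies:

- The width $m$ and all sizes $|\Theta_{rj}|$ are at most $L$.
- The entries of $W$ and the values of the signals are integers of absolute value at most $2^L$.
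- Under $\mathcal D_0$, each signal satisfies $\|c_r(Wx,y)\|_\ell\le L\|c_r(Wx,y)\|_2$.

The second item describes fixed-point arithmetic after rescaling. The third concerns one neuron at a time, so neurons may be arbitrarily correlated. By hypercontractivity (Lemma F.3), it holds with polylogarithmic $L$ whenever the signals are polynomials of constant degree. This includes (1) with the correlation or square loss, for **all** weights. It also holds for bias-free two-layer ReLU networks with the correlation loss, because a nonzero neuron is active with probability at least $1/4$.

**Theorem 4.3 (Lower bound).** *There is $C=C(k)$ such that the following holds for all large $d$ and all $B,T\ge1$. Under Condition 4.2, for a uniformly random $k$-set $A$, every sign-gradient learner has*
$$\mathbb E\,\Pr_x[\hat y(x)\ne\chi_A(x)]\ \ge\ \frac12-\binom dk^{-1/2}-4\Big(\frac{L^C\,BT}{n^*(B)}\Big)^{1/3}.$$

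**Theorem 4.4 (Upper bound).** *For $4\le B\le d^{k-1}$, some sign-gradient learner recovers every $A$ with probability at least $1-1/d$ from $\tilde O(n^*(B))$ examples. It uses network (1), the correlation loss, at most two neurons with weights in $\{0,1\}^d$, and one dead-zone width per neuron.*

**Corollary 4.5.** *Run sign SGD on (1) with polylogarithmic width, weights stored with polylogarithmically many bits, and $B\ge B_c$. For any initialization and any schedule of step size, weight decay and dead zone, expected test error at most $0.49$ on a random $A$ requires $\tilde\Omega(d^{k-1})$ examples.*

With a constant rational step size, the $O(\log d)$ iterates of Kou et al. have $O(\log d)$ bits. The corollary therefore covers their algorithm without any rounding.

**Remark 4.6.** Neither the limit on thresholds nor the moment condition can be dropped. If the sums $S_j$ are seen exactly, Proposition 4.1 can be tested in every round, and $O(\log d)$ rounds suffice at any batch size. If a signal may be nonzero with probability about $1/B$, a batch often contains exactly one contributing example, which the signs then reveal. The latter is the sample extraction of Abbe et al. (2021).

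## 5 Overview of Proof Technique

We compare the laws $Q_A$ and $Q_0$ of one answer under $\mathcal D_A$ and $\mathcal D_0$, and then sum over rounds. This section gives intuition. Complete proofs are in the appendices.

### 5.1 Warmup: Three Sources of Information

A dense neuron has gradient mean of relative size $d^{-(k-1)/2}$ on $A$. This gives information $B/d^{k-1}$ per batch, as the SQ bound predicts. Next, one example is pivotal for a given sign with probability about $B^{-1/2}$. The $k$ relevant signs can therefore have correlation $B\cdot B^{-k/2}$, which gives information $B^{2-k}$. Finally, ties give information $B^{-k/2}$. The sum of these three terms is of order $B/n^*(B)$.

### 5.2 General Queries

The following lemma shows that only mixtures of these three effects occur. Write $\beta_F=\prod_{j\in F}\beta_j$.

**Lemma 5.1.** *Suppose $L^{30}\le B\le d^{k-1}$. For every query satisfying Condition 4.2, there are $\beta_1,\dots,\beta_d\in(0,1]$ with $\sum_j\beta_j^2=O(L^{35})$ such that, for every $A$,*
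$$H^2(Q_A,Q_0)\le L^{O(1)}\sum_{\emptyset\ne F\subseteq A}\big(B^{2-|F|}+B^{-|F|/2}\big)\,\beta_{A\setminus F}^2 .$$

The difficulty is that every input bit enters every sign through the signals, and signs are discontinuous. The proof avoids Gaussian approximation and has three steps.

1. **Masks.** A sum of weight vectors has little entropy. Hence most coordinates have many disjoint small sets of other coordinates that can imitate their effect on $Wx$ (Appendix A).
2. **Decoupling.** We reveal almost the whole batch, leaving each relevant bit mixed with fair coins from its masks. We reveal enough to fix all irrelevant signs. Under $\mathcal D_0$ the relevant bits remain independent, with biases at most $\beta_j$ (Appendix B).
3. **Masking rows.** The same argument applies to the column sums. After reordering, row $i$ is hidden among the earlier rows up to bias about $i^{-1/2}$. The sum over rows gives $B^{2-|F|}$ from late rows and $B^{-|F|/2}$ from early ones (Appendix C).

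## 6 Conclusion and Future Work

For narrow networks, the SQ prediction $d^{k-1}$ is the true sample complexity of sign gradients when the batch size is at least $B_c$, and it fails polynomially below $B_c$. It remains open whether plain sign SGD can exploit the extra information in small batches. The exact dependence on polynomial width is also open.

## Limitations

- The sparsity $k\ge3$ is fixed. The exponents match when $L=d^{o(1)}$, and we have not optimized the power of $L$.
- Batches are fresh, and first-layer gradients are quantized before use. Momentum on unquantized gradients is not covered.
- The learners in Theorem 4.4 are not sign SGD. Below $B_c$, our lower bound for sign SGD itself may not be tight.

## A Preliminary Lemmas

In Appendices A–C we fix a query, assume $L^{30}\le B\le d^{k-1}$, and put $s=8L^2$. A quantity is *negligible* if it is at most $d^{O(1)}e^{-\Omega(\ell)}$, which is smaller than every power of $1/d$. We write "w.h.p." for "except with negligible probability".

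Consider a family of at most $d^k$ vectors $v_j\in\mathbb Z^m$ with entries bounded by $2^L$. Their signed sums take at most $(3d^k2^L)^L\le e^{L^2}$ values.

**Definition A.1.** A set $I$ of $s-1$ indices, with $j\notin I$, is a *mask* for $j$ if the following holds. For independent fair signs $\omega_l$ and $Y=\sum_{l\in I}\omega_lv_l$, the laws of $Y+v_j$ and $Y-v_j$ are at total variation distance at most $1/2$.

**Lemma A.2.** *For each $n\ge1$, at most $ns^3$ indices fail to have $n$ pairwise disjoint masks.*

*Proof.* First, every set of $s$ indices contains one that is masked by the others. We use an entropy argument as in Impagliazzo et al. (2014). Let $Z=\sum\omega_jv_j$ over the set. Independence gives $\sum_jI(\omega_j;Z)\le L^2$, so some $j$ has mutual information at most $1/8$. By Pinsker's inequality, $\mathbb E\,|\mathbb E[\omega_j\mid Z]|\le1/2$. The left side is the distance in Definition A.1.

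Now suppose more than $ns^3$ indices fail. For each failing $j$, let $T_j$ be the union of a maximal family of disjoint masks. Then $|T_j|<ns$, and $T_j$ meets every mask for $j$. A random $s$-set of failing indices contains a pair $j,l$ with $l\in T_j$ with probability less than $s^2\cdot ns/(ns^3)=1$. An $s$-set with no such pair contradicts the first paragraph. ∎

The next lemma is a form of the coupling of Mineka (1973).

**Lemma A.3.** *Let $I$ be a mask for $j$, and let $x_I\in\{\pm1\}^I$ take each value with probability at least $2^{-|I|-1}$. Then $x_I$ can be generated as follows. With probability $1/4$ the mask is* split*: we draw a pair $(\omega^+,\omega^-)$ satisfying $\sum_{l\in I}\omega^\pm_lv_l=u\pm v_j$ for some $u$, draw an independent fair coin $\zeta\in\{\pm\}$, and set $x_I=\omega^\zeta$. Otherwise $x_I$ is drawn from a residual law.*

*Proof.* By maximal coupling, there are uniform $\omega^+,\omega^-$ such that $Y(\omega^+)-v_j=Y(\omega^-)+v_j$ with probability at least $1/2$. Condition on this event. The law of $\omega^\zeta$ is then at most twice the uniform law. One quarter of it is therefore dominated by the law of $x_I$. ∎

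We ignore signals that vanish identically, and put $\sigma_r=\|c_r\|_2$ under $\mathcal D_0$. Row $i$ is *heavy* for $r$ if $|c_{ri}|\ge\sigma_r/2$. The signals are *spread* if every neuron $r$ has $\max_i|c_{ri}|\le2L\sigma_r$ and at least $B/(2L^4)$ heavy rows. Column $j$ is *$h$-close* if $|S_{rj}-\theta|\le h\sigma_r$ for some $r$ and some $\theta\in\Theta_{rj}$.

**Lemma A.4.** *Under $\mathcal D_0$ the signals are spread w.h.p.*

*Proof.* Markov's inequality gives $\Pr[|c_{ri}|>2L\sigma_r]\le2^{-\ell}$. By the Paley–Zygmund inequality, each row is heavy with probability at least $9/(16L^4)$. Apply the Chernoff bound. ∎

**Lemma A.5.** *Fix spread signals and a set $F$ of at most $k$ columns. Suppose the vectors $(x_{ij})_{j\in F}$ are independent over $i$. Suppose also that, for each neuron, at least half of its heavy rows have covariance $\succeq I/2$. For $h\ge2L$, all columns of $F$ are $h$-close with probability at most $(CL^4h/\sqrt B)^{|F|}$.*

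*Proof.* We use the method of Esseen (1966). Choose a neuron $r_j$ and a threshold $\theta_j$ for each $j\in F$. There are at most $L^{2|F|}$ choices. The vectors $Y_i=(c_{r_ji}x_{ij}/(2L\sigma_{r_j}))_{j\in F}$ lie in $[-1,1]^F$ and satisfy $\sum_i\operatorname{Cov}(Y_i)\succeq VI$ with $V=B/(128L^6)$.

Since $\cos u\le1-u^2/4$ for $|u|\le2$, the characteristic function of $\sum_iY_i$ has modulus at most $e^{-V\|\xi\|_2^2/4}$ when $\|\xi\|_1\le1$. We must bound the probability of a cube of half-side $h'=h/(2L)\ge1$. The Fejér kernel $\Phi(u)=\int_{-1}^1(1-|\xi|)e^{\mathrm i\xi u}d\xi$ is nonnegative, and is at least $1/2$ on $[-1,1]$. Majorize the cube by a product of translates of $2\Phi(\cdot/(kh'))$. The probability is then at most
$$2^{|F|}\int_{[-1,1]^F}e^{-V\|\xi\|_2^2/(4k^2h'^2)}\,d\xi\le(CL^2h/\sqrt B)^{|F|}.\qquad∎$$

Put $\Delta=L^{-7}\sqrt B$.

**Lemma A.6.** *Let $J$ be a fixed set of columns. Under $\mathcal D_0$, w.h.p. at most $L^4+C|J|/L^3$ columns of $J$ are $2\Delta$-close.*

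*Proof.* Reveal the forward pass and then the columns one at a time. The rows remain conditionally independent. Let $b_{il}$ be the conditional mean of $x_{il}$ just before column $l$ is revealed.

Let $p(z)=\Pr[Wx=z]$. The chain rule gives $\prod_l(1+b_{il}x_{il})=1/p(Wx_i)$. A sign $x$ with mean $b$ satisfies
$$\mathbb E(1+bx)^{-1/2}=\tfrac12\big(\sqrt{1+b}+\sqrt{1-b}\big)\le e^{-b^2/8}.$$
Iterating this bound conditionally on $Wx_i=z$ gives
$$\mathbb E\exp\Big(\tfrac18\sum_lb_{il}^2\Big)\le\sum_z\sqrt{p(z)}\le e^{L^2/2}.$$
So w.h.p. every row has $\sum_lb_{il}^2\le8L^2$, and hence at most $32L^2$ columns with $|b_{il}|>1/2$.

Call column $l$ *skewed* if, for some neuron, more than half of the heavy rows have $|b_{il}|>1/2$. By double counting, w.h.p. there are at most $64L^3$ skewed columns. Whether a column is skewed is known before it is revealed. If the signals are spread, Lemma A.5 shows that an unskewed column is $2\Delta$-close with conditional probability $O(L^{-3})$. Domination by a binomial variable completes the proof. ∎

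## B Decoupling the Relevant Columns

Apply Definition A.1 to the columns of $W$. Let $N_j$ be the largest number of disjoint masks for $j$, and put
$$n_j=\Big\lfloor\frac{N_j}{2ks}\Big\rfloor,\qquad \beta_j=\begin{cases}L^{10}/\sqrt{n_j},&n_j\ge L^{26},\\ 1,&\text{otherwise.}\end{cases}$$
By Lemma A.2, the $t$-th smallest value of $\max\{n_j,1\}$ is at least $t/(4ks^4)$. Since $\beta_j^2\le L^{26}/\max\{n_j,1\}$,
$$\sum_j\beta_j^2=O(L^{34}\log d)=O(L^{35}).\tag{2}$$

Fix $A$, and call $A'=\{j\in A:n_j\ge L^{26}\}$ the *hidden* columns. They have $\beta_j\le L^{-3}$. If $|A'|\le2$, Lemma 5.1 is trivial, because a two-element set $F\supseteq A'$ contributes at least $1$. So assume $|A'|\ge3$.

Choose $n_j$ masks for each $j\in A'$, all disjoint from each other and from $A$. This can be done greedily in increasing order of $n_j$. Indeed, $A$ and the earlier choices meet at most $k+(k-1)sn_j$ of the $2ksn_j$ available masks.

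In each row, generate each chosen mask by Lemma A.3. Declare each split mask *active* independently with probability $L^{-17}$. Let $\mathbb P_0$ be the resulting joint law with independent fair labels. Let $\mathbb P_A$ have density $\prod_i(1+y_i\chi_A(x_i))$ with respect to $\mathbb P_0$. Under $\mathbb P_A$ the batch has law $\mathcal D_A^B$.

We reveal information in two stages.

**Stage 1.** The information $\mathcal F_1$ consists of:

- the labels, the list of active masks in each row, and their pairs $(\omega^+,\omega^-)$;
- all entries outside the hidden columns and the active masks;
- for each row $i$ and each $j\in A'$, the sum of $x_{ij}$ and the coins of the active masks for $j$ in that row.

By Lemma A.3, $\mathcal F_1$ determines the forward pass, and hence the signals. Under $\mathbb P_0$ and given $\mathcal F_1$, the blocks of signs indexed by $(i,j)$ are independent. Each block is uniform subject to its sum.

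**Stage 2.** Put $\bar S_{rl}=\mathbb E_0[S_{rl}\mid\mathcal F_1]$. Let $U$ be the set of mask columns $l$ such that $|\bar S_{rl}-\theta|\le\Delta\sigma_r$ for some $r$ and some $\theta\in\Theta_{rl}$. This set is determined by $\mathcal F_1$. The information $\mathcal F_2$ adds all coins of the masks that meet $U$.

For $j\in A$, write
$$\mu'_{ij}=\mathbb E_0[x_{ij}\mid\mathcal F_1],\qquad \mu_{ij}=\mathbb E_0[x_{ij}\mid\mathcal F_2],$$
and let $\mu'_i$ and $\mu_i$ be their products over $j\in A$. Under $\mathbb P_0$ the hidden entries are still independent given $\mathcal F_2$.

Let $E_j$ be the event that $|S_{rl}-\bar S_{rl}|>\Delta\sigma_r$ for some $r$ and some column $l$ in a chosen mask for $j$. Let $E=\bigcup_{j\in A'}E_j$.

**Lemma B.1.** *Under $\mathbb P_0$, w.h.p. $E$ does not occur and $|\mu'_{ij}|,|\mu_{ij}|\le\beta_j$ for all $i$ and all $j\in A$.*

*Proof.* W.h.p. the signals are spread and each mask is active in at most $BL^{-17}$ rows. Given such an $\mathcal F_1$, the random part of $S_{rl}$ has at most $BL^{-17}$ independent terms, each with range at most $4L\sigma_r$. By Hoeffding's inequality, a deviation above $\Delta\sigma_r$ has probability at most $2e^{-L/8}$. So $\mathbb P_0(E)$ is negligible.

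The bounds on the means are trivial for $j\notin A'$. Fix $i$ and $j\in A'$. W.h.p. at least $n_j/5$ masks for $j$ are split in row $i$. By Lemma A.6, w.h.p. at most $L^4+Csn_j/L^3\le n_j/10$ of its masks contain a $2\Delta$-close column. Activation is independent of the batch and of the splitting. So w.h.p. at least $M=n_j/(20L^{17})$ masks are active in row $i$ and contain no such column. Outside $E$, every column of $U$ is $2\Delta$-close, so these masks avoid $U$.

The mean $\mu'_{ij}$ is the average of all signs in block $(i,j)$, which are independent and fair. Thus $|\mu'_{ij}|\le\sqrt{L/M}$ w.h.p. The mean $\mu_{ij}$ is the average of the signs still unrevealed after Stage 2. Their positions are determined by $\mathcal F_1$, given which the signs are exchangeable. Hoeffding's inequality for sampling without replacement gives $|\mu_{ij}-\mu'_{ij}|\le\sqrt{L/M}$ w.h.p. Finally, $2\sqrt{L/M}\le\beta_j$. ∎

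Let $g_j$ be the list of signs in the answer that concern column $j$, and put $g=(g_j)_{j\in A'}$. Call a value of $\mathcal F_2$ *good* if the signals are spread and all $|\mu_{ij}|\le\beta_j$. For a random variable $Z$, write $H^2[Z]$ for the squared Hellinger distance between its laws under $\mathbb P_A$ and $\mathbb P_0$. We use the same notation for conditional laws.

**Lemma B.2.** *Up to a negligible term,*
$$H^2(Q_A,Q_0)\le CB\sum_{j\in A}\beta_{A\setminus\{j\}}^2+C\max_{\mathcal F_2\text{ good}}H^2[g\mid\mathcal F_2].$$

*Proof.* We use Lemma F.1 throughout and omit negligible terms.

The rows of $\mathcal F_1$ are independent, with likelihood ratios $1+y_i\mu'_i$. Hence $H^2[\mathcal F_1]\le\sum_i\mathbb E_0\mu_i'^2\le B\beta_A^2$.

W.h.p. all $|\mu'_i|\le1/2$. Given such an $\mathcal F_1$, the rows of Stage 2 are independent under both laws. Their likelihood ratios are $(1+y_i\mu_i)/(1+y_i\mu'_i)$. Since $\mu'_i=\mathbb E_0[\mu_i\mid\mathcal F_1]$, we get $H^2[\mathcal F_2\mid\mathcal F_1]\le4\sum_i\mathbb E_0[\mu_i^2\mid\mathcal F_1]$. Two applications of the chain inequality give
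$$H^2[\mathcal F_2,g]\le CB\beta_A^2+2\max_{\mathcal F_2\text{ good}}H^2[g\mid\mathcal F_2].$$

Outside $E$, the answer is a fixed function of $(\mathcal F_2,g)$. Indeed, a mask column outside $U$ has the same signs as $\bar S$, and every other non-hidden column is known. Therefore
$$H(Q_A,Q_0)\le H[\mathcal F_2,g]+\sqrt{\mathbb P_0(E)}+\sqrt{\mathbb P_A(E)}.$$

It remains to bound $\mathbb P_A(E_j)$. This event is determined by $\mathcal F_1$ and the coins of the masks for $j$. These data have independent rows, with likelihood ratios $1+y_ix_{ij}\prod_{l\in A\setminus\{j\}}\mu'_{il}$. Their squared Hellinger distance is thus at most $B\beta^2_{A\setminus\{j\}}$, and
$$\mathbb P_A(E_j)\le2\mathbb P_0(E_j)+4B\beta^2_{A\setminus\{j\}}.\qquad∎$$

## C Signs of the Relevant Columns

Fix a good $\mathcal F_2$. The vectors $v_i=(c_{ri})_{r\le m}$ are now fixed, and $g_j$ is a function of $\sum_ix_{ij}v_i$.

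Let $\lambda_i^0$ and $\lambda_i$ be the conditional laws of $(x_{ij})_{j\in A'}$ under $\mathbb P_0$ and $\mathbb P_A$. The rows are independent under both. The law $\lambda^0_i$ is a product with means $\mu_{ij}$, and
$$\lambda_i=\lambda_i^0\cdot\frac{1+y_i\chi_A(x_i)}{1+y_i\mu_i}.$$
Let $\lambda_i^F$ be $\lambda_i^0$ with the entries in $F$ made fair. Expand $\chi_A$ in the variables $x_{ij}-\mu_{ij}$, and use $(x-\mu)(1+\mu x)=(1-\mu^2)x$ for $x=\pm1$. This gives
$$\nu_i:=\lambda_i-\lambda_i^0=\sum_{\emptyset\ne F\subseteq A'}\kappa_{i,F}\,\chi_F(x_i)\,\lambda_i^F,\qquad|\kappa_{i,F}|\le2\beta_{A\setminus F}.\tag{3}$$

A *hybrid law* has independent rows, each with one of the laws $\lambda_i$, $\lambda_i^0$ or $\lambda_i^F$. All these row laws have covariance $\succeq I/2$. For $\lambda_i$, this holds because it dominates half the uniform law on the solutions of one parity constraint, and that law has identity covariance since $|A'|\ge3$. By Lemma A.5, every hybrid law and every $F\subseteq A'$ satisfy
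$$\Pr[\text{all columns of }F\text{ are }4L\text{-close}]\le\epsilon^{|F|},\qquad\epsilon:=L^6/\sqrt B.\tag{4}$$
If flipping one entry of column $j$ changes $g_j$, then column $j$ is $4L$-close for both values of that entry.

Now apply Definition A.1 to the vectors $v_i$. Reorder the rows so that row $i$ has at least $\lfloor(i-1)/s^3\rfloor$ disjoint masks among rows $1,\dots,i-1$. To do so, choose the rows from last to first, applying Lemma A.2 to the rows that remain. Put
$$\alpha_i=L^6/\sqrt i,\qquad q_i=\alpha_i\epsilon=L^{12}/\sqrt{iB}.$$
Note that $q_i$ decreases in $i$ and that $\epsilon^2\le q_i$.

**Lemma C.1.** *Consider a hybrid law in which rows $1,\dots,i$ have product laws and $x_{ij}$ is fair. Optionally, exclude one row $i_0<i$. There is a variable $\xi_j\in[-1,1]$ with $|\xi_j|\le\alpha_i$ w.h.p. such that*
$$\mathbb E[x_{ij}\Psi]=\mathbb E[\xi_j\Psi]$$
*for every function $\Psi$ of $g_j$, $x_{i_0j}$, and the other columns with their auxiliary variables. The variable $\xi_j$ uses only auxiliary randomness and the entries of column $j$ in rows at most $i$ other than $i_0$.*

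*Proof.* If $i\le L^{12}$, take $\xi_j=x_{ij}$. Otherwise row $i$ has at least $i/(2s^3)$ disjoint earlier masks that avoid $i_0$. The entries of column $j$ in these masks are independent, with biases at most $L^{-3}$. Since $(1-L^{-3})^s\ge1/2$, Lemma A.3 applies to each mask.

Let $\xi_j$ be the average of $x_{ij}$ and the coins of the split masks. The column sum depends on these signs only through their total, so the identity follows from exchangeability. W.h.p. there are $\Omega(i/L^6)$ coins. Hoeffding's inequality then gives $|\xi_j|=O(\sqrt{L^7/i})\le\alpha_i$ w.h.p. ∎

**Lemma C.2.** *Up to a negligible term, $H^2[g\mid\mathcal F_2]\le CR^2$, where*
$$R=\sum_{\emptyset\ne F\subseteq A'}\beta_{A\setminus F}\sum_{i=1}^Bq_i^{|F|/2}.$$

*Proof.* Expand $\bigotimes_i(\lambda_i^0+\nu_i)$, and group the terms by their first two factors of type $\nu$:
$$\bigotimes_i\lambda_i=\bigotimes_i\lambda_i^0+\sum_i\nu_i\otimes\bigotimes_{t\ne i}\lambda_t^0+\sum_{i_0<i}\nu_{i_0}\otimes\nu_i\otimes\bigotimes_{t<i,\,t\ne i_0}\lambda_t^0\otimes\bigotimes_{t>i}\lambda_t .$$
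Push the three parts forward by $g$, and call the results $p$, $D_1$ and $D_2$. By Lemma F.1(d), it suffices to show that $\sum D_1^2/p=O(R^2)$ and that $\|D_2\|_1=O(R^2)$ up to a negligible term.

*First-order part.* The null law is a product $p=\bigotimes_jp_j$ over columns. Let $\mathbb E^*$ denote expectation under $\bigotimes_t\lambda^0_t$ with $x_{ij}$ made fair. Define
$$\delta_{ij}(o)=\mathbb E^*[x_{ij}\mathbf 1\{g_j=o\}].$$
Making one entry fair changes probabilities by a factor of at most $2$, so $|\delta_{ij}|\le2p_j$. Lemma C.1 gives $|\delta_{ij}(o)|\le2\alpha_ip_j(o)+e(o)$, where $e\ge0$ has negligible sum. Averaging over $x_{ij}$ first and using (4) gives $\sum_o|\delta_{ij}(o)|\le\epsilon$. Hence
$$\sum_o\frac{\delta_{ij}(o)^2}{p_j(o)}\le2\alpha_i\epsilon+2\sum_oe(o)\le3q_i.$$
By (3),
$$D_1=\sum_{i,F}\kappa_{i,F}\bigotimes_{j\in F}\delta_{ij}\otimes\bigotimes_{j\in A'\setminus F}p_j.$$
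The norm $(\sum(\cdot)^2/p)^{1/2}$ is multiplicative on such products. The triangle inequality therefore bounds the norm of $D_1$ by $O(R)$.

*Second-order part.* By (3), $D_2$ is a sum over $i_0<i$ and nonempty $F_0,F\subseteq A'$ of the terms
$$\kappa_{i_0,F_0}\,\kappa_{i,F}\;\mathbb E^*\big[\chi_{F_0}(x_{i_0})\,\chi_F(x_i)\,\mathbf 1\{g=\cdot\}\big].$$
Here $\mathbb E^*$ refers to a hybrid law with product laws in rows $1,\dots,i$, under which the displayed entries are fair.

For each $j\in F_0\cap F$, replace $x_{ij}$ by $\xi_j$ using Lemma C.1 with row $i_0$ excluded. Each column of $F_0\cup F$ then has exactly one displayed entry left. These entries are fair and mutually independent. They are also independent of all other entries and of the $\xi_j$.

Average over them first. The result factorizes over columns and has $\ell_1$ norm at most $1$. It vanishes unless each of these entries changes its own $g_j$ when flipped. By (4), the $\ell_1$ norm of the expectation is, up to a negligible term, at most
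$$\alpha_i^{|F_0\cap F|}\epsilon^{|F_0\cup F|}=q_i^{|F_0\cap F|}\epsilon^{|F_0\triangle F|}\le q_i^{(|F_0|+|F|)/2}\le q_{i_0}^{|F_0|/2}q_i^{|F|/2}.$$
Summing over $i_0,i,F_0,F$ gives $\|D_2\|_1\le4R^2$ up to a negligible term. ∎

## D Proof of the Lower Bound

*Proof of Lemma 5.1.* For $1\le f\le k$ we have $\sum_{i\le B}i^{-f/4}\le C(\log B)(B^{1-f/4}+1)$. Therefore
$$\Big(\sum_iq_i^{f/2}\Big)^2\le L^{O(1)}\big(B^{2-f}+B^{-f/2}\big).$$
Combine this with (2) and Lemmas B.2 and C.2. The terms $B\beta^2_{A\setminus\{j\}}$ are absorbed by the sets with $|F|=1$. Negligible terms are absorbed by $F=A$. ∎

*Proof of Theorem 4.3.* If $B>d^{k-1}$ or $B<L^{30}$, then $L^CB\ge n^*(B)$ for large $C$, and the claim is trivial. Otherwise Lemma 5.1 applies.

By (2), the average of $\beta_G^2$ over sets $G$ of size $k-f$ is $O((L^{35}/d)^{k-f})$. So every query satisfies
$$\mathbb E_AH^2(Q_A,Q_0)\le L^{O(1)}\sum_{f=1}^k\big(B^{2-f}+B^{-f/2}\big)d^{f-k}.$$
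Both parts of the sum are geometric in $f$, so their largest terms occur at $f=1$ or $f=k$. Thus
$$\mathbb E_AH^2(Q_A,Q_0)\le L^{O(1)}\big(Bd^{1-k}+B^{2-k}+B^{-k/2}\big)\le L^CB/n^*(B).$$

Fix the learner's internal randomness. By Lemma F.2, the transcripts under $\mathcal D_A$ and $\mathcal D_0$ have average total variation distance at most $4(L^CBT/n^*(B))^{1/3}$.

Under $\mathcal D_0$, the predictor is independent of $A$. By Parseval's identity and Cauchy–Schwarz, its average correlation with $\chi_A$ is at most $\binom dk^{-1/2}$. Its average error is therefore at least $\frac12-\binom dk^{-1/2}$. Passing to $\mathcal D_A$ changes the expected error by at most the total variation distance. ∎

Corollary 4.5 follows because Condition 4.2 holds there with polylogarithmic $L$.

## E Proof of the Upper Bound

We give one learner for each term of $n^*(B)$. All use the signal $y\langle w,x\rangle^{k-1}$, and we state dead-zone widths on the scale of the sums $S_j$.

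**Ties: $O(B^{k/2+1}\log d)$ examples.** Choose $t\in\{1,2,3,4\}$ with $t\equiv B+2\pmod4$. Use two neurons equal to $e_a$, with dead zones $t$ and $t+1$. Their signs show, for every $j$, whether $S_j=t$. Let the anchor $a$ cycle through $1,\dots,2k+1$.

Discard a candidate $k$-set $G$ if, in some round, $S_j=t$ for all $j\in G$ and $\prod_iy_i=-1$. Since $(B-t)/2$ is odd, discarding $A$ would give $(-1)^k=(-1)^{k+1}$ in Proposition 4.1. So $A$ is never discarded.

Let $G\ne A$, and take an anchor $a\notin A\cup G$. For $F\subseteq G$ and $e\in\{0,1\}$,
$$y_i^e\prod_{j\in F}u_{ij}=\chi_A(x_i)^{|F|+e}\,x_{ia}^{(k-1)|F|}\,\chi_F(x_i).$$
Since $F\ne A$, this is a nonconstant character unless $F=\emptyset$ and $e=0$. Hence $y_i$ and $(u_{ij})_{j\in G}$ are independent fair signs. Such a round discards $G$ with probability $\Omega(B^{-k/2})$. After $O(B^{k/2}\log d)$ rounds, only $A$ remains with probability at least $1-1/d$.

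**Sign correlations: $O(B^2\log d)$ examples for $k=3$.** For $k\ge4$ we have $B^{k/2+1}\le B^{k-1}$, and for bounded $B$ the first learner suffices. So let $k=3$ and let $B$ be large.

Use $w=e_1$ with dead zone $1$. Then $u_{ij}=y_ix_{ij}$ and $g_j=\varphi(u_{1j},\dots,u_{Bj})$, where $\varphi(u)=\operatorname{sign}(\sum_iu_i)$. For a triple $G\ne A$ the columns of $u$ are independent, so $\mathbb E\prod_{j\in G}g_j=0$. For $G=A$ they are uniform subject to having entrywise product $1$, so
$$\mathbb E\prod_{j\in A}g_j=\sum_{J\subseteq[B]}\hat\varphi(J)^3.$$
We bound the coefficients by level.

- Level $0$ vanishes. Each level-one coefficient equals $\alpha=\mathbb E|\sum_iu_i|/B=\Theta(B^{-1/2})$.
- At levels $2,\dots,B-2$, symmetry and Parseval's identity give $|\hat\varphi(J)|\le\binom B2^{-1/2}\le2/B$.
- At level $B-1$, symmetry gives $\hat\varphi(J)=\mathbb E[\,|\sum_iu_i|\prod_iu_i]/B$. This has modulus at most $1/B$, since one flip changes $|\sum_iu_i|$ by at most $2$.
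- At level $B$, monotonicity gives $|\hat\varphi([B])|\le\alpha$.

The sum is therefore at least $(B-1)\alpha^3-2/B=\Omega(B^{-1/2})$. By Hoeffding's inequality, after $O(B\log d)$ rounds the triple with the largest empirical product is $A$, with probability at least $1-1/d$.

**Population gradients: $\tilde O(d^{k-1})$ examples.** We may assume $B\ge d$, since otherwise $B^{k-1}<d^{k-1}$. Partition $[d]$ into $\lceil d/b\rceil$ blocks of size at most $b=\lfloor(B/\ell^{2k+1})^{1/(k-1)}\rfloor$. For each union $I$ of at most $k-1$ blocks, query $w=\mathbf 1_I$ with dead zone $B$. This takes $O(d^{k-1}\ell^{2k+1}/B)$ rounds.

Expanding the power, as Kou et al. do, gives
$$\mathbb ES_j=(k-1)!\,B\cdot\mathbf 1\{j\in A,\ A\setminus\{j\}\subseteq I\}.$$
The fluctuation $S_j-\mathbb ES_j$ is a polynomial of degree at most $2k$ in the input bits, with variance $O(Bb^{k-1})$. By Lemma F.3, its $\ell$-norm is $O(B/\sqrt\ell)\le B/2$. So $|S_j-\mathbb ES_j|<B$ except with probability $2^{-\ell}$. By a union bound, w.h.p. the coordinates that ever receive a nonzero sign are exactly those of $A$.

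Choosing the cheapest of the three learners proves Theorem 4.4. ∎

## F Auxiliary Lemmas

**Lemma F.1.** *The Hellinger distance is a metric and does not increase under maps. Its square is subadditive over products and is at most both $\mathrm{TV}$ and the $\chi^2$ divergence. Moreover:*

*(a) $\mathrm{TV}\le\sqrt2H$.*

*(b) $P(E)\le2Q(E)+4H^2(P,Q)$ for every event $E$.*

*(c) (Chain inequality.) $H^2(P_{XY},Q_{XY})\le2H^2(P_X,Q_X)+2\,\mathbb E_QH^2(P_{Y|X},Q_{Y|X})$.*

*(d) If $P=Q+D_1+D_2$ and $D_1$ vanishes wherever $Q$ does, then $H^2(P,Q)\le2\sum D_1^2/Q+\|D_2\|_1$.*

*Proof.* The opening claims and (a) are standard. Part (b) follows from $\sqrt{P(E)}\le\sqrt{Q(E)}+\sqrt2H$. Part (c) is the triangle inequality through $Q_XP_{Y|X}$, where an undefined conditional law of $P$ is taken to be that of $Q$. For (d), bound $(\sqrt P-\sqrt Q)^2$ by $(P-Q)^2/Q$ where $|D_1|>|D_2|$, and by $|P-Q|$ elsewhere. ∎

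The next lemma is a weak form of the adaptive Hellinger inequality of Jayram (2009).

**Lemma F.2.** *Suppose every query satisfies $\mathbb E_AH^2(Q_A,Q_0)\le h$. Then the transcript laws $P_A,P_0$ of a deterministic $T$-round learner satisfy $\mathbb E_A\mathrm{TV}(P_A,P_0)\le4(Th)^{1/3}$.*

*Proof.* Assume $0<Th<1$, since the other cases are trivial, and put $\delta=(Th)^{2/3}$. Fix $A$. Let $h_t$ be the value of $H^2(Q_A,Q_0)$ for the query in round $t$. It is determined by the earlier answers.

Let $P'$ answer round $t$ using $\mathcal D_A$ if $h_1+\dots+h_t\le\delta$, and using $\mathcal D_0$ otherwise. A round of the first kind has affinity $\sum\sqrt{Q_AQ_0}=1-h_t$. Backward induction shows that, when budget $\delta'$ remains, the remaining rounds have affinity at least $1-\delta'$. Thus $H^2(P',P_0)\le\delta$ and $\mathrm{TV}(P',P_0)\le\sqrt{2\delta}$.

The laws $P'$ and $P_A$ agree on transcripts with $\sum_th_t\le\delta$. Therefore
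$$\mathrm{TV}(P_A,P')\le P'\Big(\sum_th_t>\delta\Big)\le\sqrt{2\delta}+\delta^{-1}\mathbb E_0\sum_th_t.$$
Under $P_0$ the queries are independent of $A$. Averaging over $A$ bounds $\mathbb E_A\mathrm{TV}(P_A,P_0)$ by $2\sqrt{2\delta}+Th/\delta\le4(Th)^{1/3}$. ∎

**Lemma F.3 (Hypercontractivity; O'Donnell, 2014, Theorem 9.21).** *If $u$ is a polynomial of degree at most $D$ in independent fair signs and $q\ge2$, then $\|u\|_q\le(q-1)^{D/2}\|u\|_2$.*
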